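\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[onehalfspacing]{setspace}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\prior}{\pi_{\rm prior}}
\newcommand{\post}{\pi_{\rm post}}

\begin{document}

\title{\bf A Short Proof of the Bias Formula for\\ Approximate Operator Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the main theorem of Beyhum, Dhaene, Pakel and Weidner
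(2026), which expresses the bias of their approximate operator inversion (AOI)
estimator of an average effect as minus the expected inner product of two
projection residuals. Once the effect function and the fixed-effect density are
both split into a projection and a residual, the theorem reduces to the identity
$QQ^DQ=Q$ for the matrix that the estimator inverts. The proof takes a few lines
and needs no auxiliary lemma. A variant of it covers any prior, any generalized
inverse, and fixed-effect densities that are not square-integrable.
\end{abstract}

\noindent
{\bf Keywords:} Panel data, fixed effects, average effects, generalized inverse,
double robustness

\medskip
\noindent
{\bf JEL classification code:} C14, C23, C25

\section{Introduction}

In a panel model with discrete outcomes and fixed effects, each covariate value
comes with finitely many outcome probabilities, while an average effect depends
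on an entire unknown density. Some bias is therefore usually unavoidable when the
number of periods $T$ is finite. \citet{bdpw}, henceforth BDPW, propose an
estimator whose bias can be written down exactly. It starts from posterior means
under a working prior and corrects them with the Drazin inverse $Q^D$ of a matrix
$Q$ of posterior predictive probabilities. Their main result, Theorem~1, shows
that the bias is minus the expected inner product of two approximation errors,
one for the effect function and one for the fixed-effect density. Their results
on rate double robustness and on exponential decay in $T$ rest on this formula.

The proof in BDPW, the only earlier one we know of, treats the two errors in turn.
It writes the bias in terms of an operator on $L^2$ and shows that this operator
annihilates one subspace from the right and another from the left. The first step
uses a rescaling of the operators and two lemmas on pseudoinverses, based on a
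Schmidt decomposition. The second uses a lemma of \citet{dw} on the null
eigenvectors of $Q$.

Both steps can be dropped if the two functions are decomposed at the same time.
Let $a$ and $b$ be the coefficient vectors of their projections. The vector of
posterior means is then $a^\top Q$, and the vector of outcome probabilities is
$Qb$. Given the covariates, the estimator thus has mean
\[
  (a^\top Q)\,Q^D\,(Qb)=a^\top Qb .
\]
The target equals the same number $a^\top Qb$ plus the inner product of the two
residuals, and the theorem follows. The only property of $Q^D$ that enters is
$QQ^DQ=Q$, which can be read off its definition.

\paragraph{Related literature.}
The estimator and the bias formula are due to BDPW. They build on functional
differencing \citep{bonhomme} and its approximate version \citep{dw}, and we take
from the latter paper the observation that $Q$ is similar to a symmetric matrix.

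The ingredients of our argument are classical. That $a^\top QRQb$ is the same for
all generalized inverses $R$ of $Q$ is a basic fact of least squares with singular
normal equations \citep{rao,raomitra}. An error that equals the inner product of
two residuals is familiar from Galerkin approximation of linear functionals
\citep[see][]{piercegiles}, from the truncation bias of \citet{robins}, and from
the mixed bias property of \citet{rotnitzky}. Our contribution is to show that the
theorem of BDPW is a direct instance of this calculation.

Theorem~\ref{thm:general} below describes AOI as a least-squares fit of the effect
function by likelihoods. In the logit model, \citet{ddl} use a related fit, with
the uniform norm in place of least squares. \citet{bjw} give a general account of
orthogonal moments obtained by projection, where the projections act on functions
of the data. Ours act on functions of the fixed effect.

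\paragraph{Roadmap.}
Section~\ref{sec:setup} sets out the model and the estimator.
Section~\ref{sec:bias} states the theorem, extends it, and discusses what it
implies for rates. Section~\ref{sec:conclusion} concludes. The proof of the
theorem is in Appendix~\ref{app:main}, and that of the extension is in
Appendix~\ref{app:general}.

\section{Setup}\label{sec:setup}

This section recalls the framework of BDPW and puts it in vector notation.

\subsection{Model and average effects}

The vectors $(Y_i,X_i,A_i)$, $i=1,\dots,n$, are independent copies of $(Y,X,A)$.
The outcome $Y$ lies in a finite set $\cY$, the covariate $X$ is observed, and the
fixed effect $A\in\cA\subset\mathbb{R}^{d_a}$ is not. The likelihood
\[
  f(y\,|\,x,\alpha)=\mathbb{P}(Y=y\,|\,X=x,\,A=\alpha)
\]
is known, whereas the Lebesgue density $\pi_0(\cdot\,|\,x)$ of $A$ given $X=x$ is
unknown. For a given function $\mu$, the target is $\mu_0=\E[\mu(X,A)]$.

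\subsection{The AOI estimator}\label{subsec:estimator}

Choose a strictly positive density $\prior(\cdot\,|\,x)$ on $\cA$ under which
$\mu(x,\cdot)$ is integrable, and put
\[
  p_{\rm prior}(y\,|\,x)=\int_\cA f(y\,|\,x,\alpha)\,\prior(\alpha\,|\,x)\,\dd\alpha,
  \qquad
  \post(\alpha\,|\,y,x)
  =\frac{f(y\,|\,x,\alpha)\,\prior(\alpha\,|\,x)}{p_{\rm prior}(y\,|\,x)} .
\]
As in BDPW, $p_{\rm prior}(y\,|\,x)>0$ is assumed for all $y$ and $x$.

Whenever $x$ is held fixed we omit it, and $\int$ stands for
$\int_\cA\cdot\,\dd\alpha$, taken entry by entry. Collect the likelihoods and the
posteriors in the column vectors
\[
  \bff(\alpha)=\bigl(f(y\,|\,x,\alpha)\bigr)_{y\in\cY},
  \qquad
  \bfg(\alpha)=\bigl(\post(\alpha\,|\,y,x)\bigr)_{y\in\cY}.
\]
The matrix of posterior predictive probabilities is
\begin{equation}\label{eq:Q}
  Q=\int \bff\,\bfg^\top .
\end{equation}
With $P=\operatorname{diag}(p_{\rm prior}(y\,|\,x))_{y\in\cY}$, the matrix
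$P^{-1/2}QP^{1/2}=P^{-1/2}\bigl(\int\bff\,\bff^\top\prior\bigr)P^{-1/2}$ is
symmetric, so $Q=U\Lambda U^{-1}$ for a real diagonal $\Lambda$. This allows BDPW
to define $Q^D=U\Lambda^DU^{-1}$, where $\Lambda^D$ replaces each nonzero entry of
$\Lambda$ by its reciprocal. Since $\Lambda\Lambda^D\Lambda=\Lambda$,
\begin{equation}\label{eq:ginv}
  QQ^DQ=Q .
\end{equation}
The AOI estimator is $\widehat\mu^{(\infty)}=n^{-1}\sum_{i=1}^n w^{(\infty)}(Y_i,X_i)$,
where the values $w^{(\infty)}(y,x)$, $y\in\cY$, are the entries of the row vector
\begin{equation}\label{eq:w}
  \Bigl(\int\mu\,\bfg^\top\Bigr)Q^D .
\end{equation}
Its mean is $\mu_*^{(\infty)}=\E[w^{(\infty)}(Y,X)]$. Statements that involve
$\mu_0$ and $\mu_*^{(\infty)}$ presuppose that these two expectations exist.

\section{Bias}\label{sec:bias}

Section~\ref{subsec:formula} states the theorem of BDPW,
Section~\ref{subsec:general} extends it, and Section~\ref{subsec:rates} turns to
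rates.

\subsection{The bias formula}\label{subsec:formula}

Following BDPW, regard $\mu(x,\cdot)$ and $\pi_0(\cdot\,|\,x)$ as elements of
$L^2(\cA)$, with Lebesgue measure. Let $\cF(x)$ be the span of the functions
$f(y\,|\,x,\cdot)$, $y\in\cY$, and let $\cP(x)$ be the span of the functions
$\prior(\cdot\,|\,x)f(y\,|\,x,\cdot)$, $y\in\cY$. Equivalently, $\cF(x)$ is spanned
by the entries of $\bff$ and $\cP(x)$ by those of $\bfg$. Write
$\mu_{\cF(x)^\perp}$ for the residual from the orthogonal projection of
$\mu(x,\cdot)$ on $\cF(x)$, and $\pi_{\cP(x)^\perp}$ for the residual from the
orthogonal projection of $\pi_0(\cdot\,|\,x)$ on $\cP(x)$.

\begin{theorem}[BDPW, Theorem 1]\label{thm:main}
If $\cA$ is compact and $\prior(\cdot\,|\,x)$ is the uniform density on $\cA$ for
every $x$, then
\[
  \mu_*^{(\infty)}-\mu_0
  =-\,\E\!\left[\int_\cA \mu_{\cF(X)^\perp}(X,\alpha)\,
  \pi_{\cP(X)^\perp}(\alpha\,|\,X)\,\dd\alpha\right].
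\]
\end{theorem}

There is no rank condition. The likelihoods may be linearly dependent, in which
case $Q$ is singular.

\begin{example}[\textbf{One Bernoulli trial}]
Let $\cA=[0,1]$ and $\bff=(1-\alpha,\alpha)^\top$, with no covariates and a uniform
prior. Take $\mu=\alpha^2$ and $\pi_0=3\alpha^2$. Then \eqref{eq:w} equals
$(-1/6,\,5/6)$, so the bias is $7/12-3/5=-1/60$. The two residuals are
$r=\alpha^2-\alpha+1/6$ and $3r$, and indeed $\int 3r^2=1/60$.
\end{example}

\subsection{General priors and generalized inverses}\label{subsec:general}

BDPW handle other priors by transforming the fixed effect until the prior is
uniform (their Remark~2). One can avoid the transformation by projecting in
$L^2(\prior)$, the space with inner product $\int uv\,\prior$. In the next result,
$\cA$ need not be compact and neither $\mu$ nor $\pi_0$ need lie in $L^2(\cA)$.

\begin{theorem}\label{thm:general}
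Fix $x$ and any prior as in Section~\ref{subsec:estimator}, and suppose that
$\int\mu^2\prior<\infty$ and $\int|\mu|\,\pi_0<\infty$. Let $r$ be the residual from
projecting $\mu$ on the span of the entries of $\bff$ in $L^2(\prior)$. Define
$w(y,x)$ by \eqref{eq:w}, with $Q^D$ replaced by any matrix $R$ such that $QRQ=Q$.
Then:
\begin{enumerate}
\item[(i)] $\sum_{y\in\cY}w(y,x)f(y\,|\,x,\alpha)=\mu(x,\alpha)-r(\alpha)$ for
almost every $\alpha\in\cA$.
\item[(ii)] For every linear combination $h$ of the entries of $\bfg$,
\[
  \E\bigl[w(Y,X)-\mu(X,A)\,\big|\,X=x\bigr]=-\int r\,(\pi_0-h).
\]
\end{enumerate}
\end{theorem}

By part~(i), the mean of the estimating function given the fixed effect is the
prior-weighted least-squares fit of $\mu$. In particular, using the Moore--Penrose
inverse instead of the Drazin inverse leaves the bias unchanged.

\subsection{Rates}\label{subsec:rates}

The rest of the asymptotic theory in BDPW uses Theorem~\ref{thm:main} only through
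its statement, and we do not claim to simplify it. We recall how their rates
arise, now for a general prior.

Let $\delta(v)$ denote the distance in $L^2(\prior)$ from $v$ to the span of the
likelihoods. In Theorem~\ref{thm:general}(ii), the ratio $h/\prior$ ranges over this
span. If $\pi_0/\prior\in L^2(\prior)$, the Cauchy--Schwarz inequality therefore
gives the doubly robust bound
\begin{equation}\label{eq:dr}
  \bigl|\E[w(Y,X)-\mu(X,A)\,|\,X=x]\bigr|\le\delta(\mu)\,\delta(\pi_0/\prior).
\end{equation}

Suppose, as in Example~2 of BDPW, that there are no covariates and that $Y$ given
$A=\alpha$ is binomial with $T$ trials and success probability $p(\alpha)$. The
likelihoods then span the polynomials in $p(\alpha)$ of degree at most $T$. By
Bernstein's theorem \citep[Theorem~8.2]{trefethen}, a function that is analytic in
a complex neighbourhood of a compact interval $J$ can be approximated uniformly on
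$J$ by polynomials of degree at most $T$ with error $O(\rho^T)$, for some
$\rho\in(0,1)$. If $p(\cA)\subset J$ and both $\mu$ and $\pi_0/\prior$ are such
functions of $p(\alpha)$, not depending on $T$, then \eqref{eq:dr} shows that the
bias is $O(\rho_\mu^T\rho_\pi^T)$ for some $\rho_\mu,\rho_\pi\in(0,1)$.

\section{Conclusion}\label{sec:conclusion}

The bias formula for AOI needs two orthogonal decompositions and the identity
$QQ^DQ=Q$. Diagonalizing $Q$ serves only to define the particular inverse that
BDPW use. Any other generalized inverse gives the same bias, and the prior affects
the bias only through the norm in which the effect function is fitted.

\appendix

\section{Proofs}

The two proofs are independent of each other.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $x$, and put $r=\mu_{\cF(x)^\perp}$ and $s=\pi_{\cP(x)^\perp}$. By the definition
of these residuals, there are vectors $a$ and $b$ with
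\[
  \mu=a^\top\bff+r,\qquad \pi_0=\bfg^\top b+s .
\]
The prior is constant, so $\cF(x)=\cP(x)$. Hence $r$ and $s$ are orthogonal to all
entries of both $\bff$ and $\bfg$, and \eqref{eq:Q} gives
\[
  \int\mu\,\bfg^\top=a^\top Q,\qquad
  \int\bff\,\pi_0=Qb,\qquad
  \int\mu\,\pi_0=a^\top Qb+\int rs .
\]
The second integral is the vector of probabilities $\mathbb{P}(Y=y\,|\,X=x)$, and the
third is $\E[\mu(X,A)\,|\,X=x]$. By \eqref{eq:w} and \eqref{eq:ginv},
\[
  \E\bigl[w^{(\infty)}(Y,X)-\mu(X,A)\,\big|\,X=x\bigr]
  =a^\top QQ^DQ\,b-a^\top Qb-\int rs
  =-\int rs .
\]
Averaging over $X$ completes the proof. \qed

\begin{remark}[Finitely many iterations]
If an arbitrary matrix $R$ takes the place of $Q^D$, the same display gives the
conditional bias $a^\top(QRQ-Q)b-\int rs$. The $q$-step estimator of BDPW has
$R=\sum_{j=0}^q(I-Q)^j$, so $QR=I-(I-Q)^{q+1}$. Under the conditions of
Theorem~\ref{thm:main}, its conditional bias is thus
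$-a^\top(I-Q)^{q+1}Qb-\int rs$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Write $\mu=a^\top\bff+r$, and let $\mathbf{w}$ be the column vector with entries
$w(y,x)$. Each entry of $\bfg$ is a positive multiple of the corresponding entry of
$\bff\,\prior$, so $\int r\,\bfg^\top=0$. Consequently $\int\mu\,\bfg^\top=a^\top Q$ and
$\mathbf{w}^\top=a^\top QR$. The bounded function $v=(\mathbf{w}-a)^\top\bff$ then
satisfies
\[
  \int v\,\bfg^\top=(\mathbf{w}-a)^\top Q=a^\top(QRQ-Q)=0 .
\]
Since $v\,\prior$ is a linear combination of the entries of $\bfg$, it follows that
$\int v^2\prior=0$. The prior is positive, so $v=0$ almost everywhere, which is (i).

The function $r$ differs from $\mu$ by a bounded function, so $r\pi_0$ is integrable.
Integrating (i) against $\pi_0$ shows that the conditional bias is $-\int r\,\pi_0$.
Finally, $\int r\,\bfg^\top=0$ implies $\int rh=0$, which gives (ii). \qed

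\end{document}
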